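# PER-SAMPLE CLIPPING DESTABILIZES ZEROTH-ORDER DESCENT FAR BELOW THE EDGE OF STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clipping can keep zeroth-order (ZO) descent bounded beyond its edge of stability, which lies at step sizes $\eta$ of order $1/\operatorname{Tr}(H)$. We ask the converse question: can clipping destroy convergence below the edge? We study full-batch training on convex quadratics with a common minimizer, where clipping does not move the solution. For first-order clipping and batch-clipped ZO, the answer is no. For per-sample-clipped ZO, we prove that the closed covariance dynamics predict no new state either: they have a nonzero balance exactly when $\eta\operatorname{Tr}(H)>2$. For the actual iterates, the answer is yes. In every large dimension $d$, we construct a problem with $\operatorname{Tr}(H)\approx\lambda_1(H)\approx1$ on which every step size between $K/d$ and $1$ fails, for a constant $K$. The gradient norm rises to order $\eta d$ times the clipping threshold and stays that large for $e^{\Omega(d)}$ steps. Both the step-size threshold $1/d$ and the height $\eta d$ are optimal up to constants. The failure persists under smooth clipping and scalar privacy noise.

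## 1 INTRODUCTION

ZO descent is usable on large models because its step size is limited by the Hessian trace, which can be far smaller than the dimension times the top eigenvalue (Malladi et al., 2023; Song et al., 2026). Anonymous (2026) studies what clipping does beyond this limit and explains bounded training through a nonzero covariance balance. For per-sample clipping, that paper proves that a closed covariance model has such a balance when $\eta\operatorname{Tr}(H)>2$, subject to a monotonicity hypothesis. It presents the trace condition as sufficient only.

This leaves the other side of the edge unexamined. There the minimizer is linearly stable and the unclipped method converges from every starting point. If all sample losses are convex and share that minimizer, clipping also creates no biased solution. Can clipping nevertheless sustain a fluctuating state of its own? If so, how far below the edge? We show that it can, down to step sizes smaller by a factor of order $d$.

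**Contributions.**

- **The closed model has a scalar threshold.** A nonzero per-sample balance exists if and only if $\eta\operatorname{Tr}(H)>2$, with no monotonicity hypothesis. Every balance satisfies $4/\pi\le\eta\operatorname{Tr}(H_p)\le2$, where $H_p$ is the gate-weighted Hessian (Theorem 3.1).
- **The true safe step size depends on the dimension.** Per-sample-clipped ZO converges whenever $\eta(d+2)\lambda_1<2$ (Theorem 4.1). This is optimal up to a constant even when the effective rank is arbitrarily close to one (Theorem 4.2, our main result).
- **The four clipping rules separate exponentially.** On the same problem, with the same step size, threshold and starting point, three rules reach a small gradient in a number of steps independent of $d$. Per-sample-clipped ZO needs $e^{\Omega(d)}$ steps (Corollary 4.3).

**Related work.** Classical ZO analysis uses steps of order $1/(d\lambda_1)$ (Nesterov & Spokoiny, 2017). Yue et al. (2023) and Malladi et al. (2023) replace the dimension by spectral quantities. Per-sample scalar clipping is used in DPZero (Zhang et al., 2024) and, with Gaussian directions, in DP-ZO (Tang et al., 2024). The nearly dimension-free guarantee for DPZero takes the threshold so large that clipping is unlikely ever to occur. Gollapudi et al. (2026) compute the mean clipped update and report their best accuracies when clipping is strongly active. We show that, with Gaussian directions, no trace-based step size is safe in that regime.

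The bias examples of Chen et al. (2020), Song et al. (2021) and Koloskova et al. (2023) use sample gradients that do not vanish at the optimum. In our example they all vanish, and the mean update converges. Song et al. (2021) also observed that clipped gradients need not form a gradient field, a fact our construction exploits. Our upper bounds adapt a Gaussian correlation inequality of Guo & Zhang (2022). Our lower bound uses exponential drift functions in the manner of Hajek (1982).

## 2 PRELIMINARIES

We use the sample-quadratic model of Anonymous (2026, Section 4.2). Let $\delta\in\mathbb R^d$ be the displacement from the common minimizer, and set
$$
\ell_i(\delta)=\tfrac12\delta^\top H_i\delta,\qquad 0\ne H_i\succeq0,\qquad L=\frac1n\sum_i\ell_i,\qquad H=\frac1n\sum_iH_i\succ0 .
$$
Write $g_i=H_i\delta$ and $g=\nabla L(\delta)$. The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\Lambda=\max_i\|H_i\|$.

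Central differences are exact on quadratics. With a fresh direction $u\sim\mathcal N(0,I_d)$ at each step, the four rules are
$$
\begin{aligned}
&\text{FO–batch:}&&\delta^+=\delta-\eta\operatorname{vclip}_C(g),\\
&\text{FO–per-sample:}&&\delta^+=\delta-\frac\eta n\sum_i\operatorname{vclip}_C(g_i),\\
&\text{ZO–batch:}&&\delta^+=\delta-\eta\operatorname{clip}_C(u^\top g)\,u,\\
&\text{ZO–per-sample:}&&\delta^+=\delta-\frac\eta n\sum_i\operatorname{clip}_C(u^\top g_i)\,u .
\end{aligned}\tag{1}
$$
Here FO means first-order, $\operatorname{vclip}_C$ projects onto the ball of radius $C$, and $\operatorname{clip}_C$ projects onto $[-C,C]$.

Throughout, $\zeta$ is a standard normal variable, and
$$
p(\kappa)=\Pr(|\zeta|<\kappa),\qquad \mu_2(\kappa)=\mathbb E\min\{\zeta^2,\kappa^2\},\qquad \gamma=\mu_2/p .
$$
Stein's identity gives $\mathbb E[\operatorname{clip}_C(u^\top g)u]=p(C/\|g\|)\,g$.

### 2.1 Three rules are safe at trace-sized steps

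The usual descent arguments give a baseline. All proofs are in the appendices.

**Proposition 2.1 (Baseline).** *Let $\eta(\operatorname{Tr}(H)+2\lambda_1)\le1$. Batch-clipped ZO, including the unclipped case $C=\infty$, satisfies*
$$
\sum_{t\ge0}\mathbb E\min\{\|\nabla L(\delta_t)\|^2,\;C\|\nabla L(\delta_t)\|\}\le\frac{3L(\delta_0)}\eta .
$$
*Both FO rules satisfy*
$$
\sum_{t\ge0}\|\nabla L(\delta_t)\|^2\le\frac{\lambda_1\|\delta_0\|^2}{\eta}\max\Big\{1,\frac{\Lambda\|\delta_0\|}{C}\Big\}.
$$

Neither bound contains $d$. The rest of the paper concerns the fourth rule.

## 3 THE CLOSED COVARIANCE DYNAMICS HAVE A SCALAR THRESHOLD

We recall the isotropic closure of Anonymous (2026, Assumption B.2). Given a displacement covariance $W\succeq0$, replace the sample scores by a centered Gaussian vector $z$ with $\mathbb E[z_iz_j]=\operatorname{Tr}(H_iH_jW)$. Put
$$
\kappa_i=\frac{C}{\sqrt{\operatorname{Var}z_i}},\qquad H_p=\frac1n\sum_ip(\kappa_i)H_i,\qquad M_2=\mathbb E\Big(\frac1n\sum_i\operatorname{clip}_C(z_i)\Big)^2 .
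$$
A *balance* is a solution of
$$
H_p(W)\,W+W\,H_p(W)=\eta M_2(W)\,I .\tag{2}
$$

**Theorem 3.1 (Exact threshold of the closure).** *Equation (2) has a nonzero solution if and only if $\eta\operatorname{Tr}(H)>2$. Every nonzero solution satisfies*
$$
\operatorname{Tr}(H_p)\;\le\;\frac2\eta\;\le\;\frac1n\sum_i\gamma(\kappa_i)\operatorname{Tr}(H_i)\;\le\;\frac\pi2\operatorname{Tr}(H_p).\tag{3}
$$

This removes the monotonicity hypothesis from Proposition 4.5 of Anonymous (2026) and supplies the converse. Although (2) involves every pair of samples, those interactions change the balance of the gate-weighted trace by at most a factor $\pi/2$. According to the closure, the minimizer is the only stationary state below the edge.

## 4 THE TRUE DYNAMICS: FROM THE TRACE TO THE DIMENSION

From here on we use no closure.

### 4.1 Steps of order $1/d$ are safe

**Theorem 4.1 (Safe step size and maximal height).** *Consider per-sample-clipped ZO with any $C>0$.*

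*(i) If $\eta(d+2)\lambda_1<2$, then $\delta_t\to0$ almost surely. If $\eta(d+2)\lambda_1\le1$ and $0<r\le C/\Lambda$, the expected time to reach $\|\delta_t\|\le r$ is at most $3\|\delta_0\|^2/(2\eta\lambda_dr^2)$.*

*(ii) For every $\eta>0$ and $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla L(\delta_t)\|\le\frac C4+\frac{3\Lambda}4\Big(\eta dC+\frac{\|\delta_0\|^2}{\eta CT}\Big).
$$

The condition in (i) depends on the samples only through their average Hessian. Proposition 2.1 and Theorem 3.1 both suggest that $d\lambda_1$ could be replaced by a multiple of $\operatorname{Tr}(H)$. The next theorem rules this out.

### 4.2 Larger steps can sustain a state far from the minimizer

We prove the lower bound for a wider family of updates. Call a measurable function $\varphi:\mathbb R\to[-1,1]$ a *clipping profile* if it is odd and $\varphi(z)\to1$ as $z\to\infty$. Consider
$$
\delta_{t+1}=\delta_t-\eta C\Big[\frac1n\sum_i\varphi\Big(\frac{u_t^\top H_i\delta_t}{C}\Big)+\nu\omega_t\Big]u_t,\tag{4}
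$$
where $\nu\in[0,1]$ and the $\omega_t$ are standard normal, independent of each other and of the directions. The last rule in (1) is the case $\varphi=\operatorname{clip}_1$, $\nu=0$. Taking $\nu>0$ adds scalar privacy noise.

**Theorem 4.2 (Failure far below the edge).** *Fix a clipping profile $\varphi$ and $\alpha\in(0,1/3]$. There are constants $K,c>0$, depending only on $\varphi$ and $\alpha$, such that for every $d\ge K$ there is a problem with*
$$
n\le Kd,\qquad \operatorname{rank}H_i\le2,\qquad \Lambda\le3,\qquad 1\le\lambda_1\le\operatorname{Tr}(H)\le1+\alpha,\qquad \lambda_d\ge c/d,
$$
*and with the following property. Let $C>0$, $\nu\in[0,1]$ and $\eta\in[K/d,1]$. Start (4) from either*

*(a) $\delta_0\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma\ge KC$, or*

*(b) $\delta_0=\rho e_1$ with $\rho\ge KC/\eta$.*

*Then, with probability at least $1-\alpha$,*
$$
\|\nabla L(\delta_t)\|\ge C\big(1+c\,\eta\min\{\sqrt t,\,d\}\big)\qquad\text{for all }0\le t\le e^{cd}.\tag{5}
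$$

For example, take $\eta=d^{-1/2}$ and $\sigma=KC$. The step size is a vanishing fraction of the edge, and the initial gradient has norm $O(C)$. After $d^2$ steps its norm is $\Omega(C\sqrt d)$, and it remains that large for exponentially long.

For the noiseless hard clip, Theorem 4.1 shows that both the threshold $1/d$ and the height $\eta dC$ are optimal in order. On this problem, raising $\eta$ from $1/((d+2)\lambda_1)$ to $K/d$ changes the convergence time from polynomial to exponential.

**Corollary 4.3 (Separation of the four rules).** *Take the problem of Theorem 4.2 for the hard clip, and let $T_C$ be the first time that $\|\nabla L(\delta_t)\|<C$.*

*(i) Fix $\eta\le1/4$, let $d\ge K/\eta$, and start from $\delta_0=(KC/\eta)e_1$. For both FO rules and batch-clipped ZO, $\mathbb ET_C$ is bounded independently of $d$. For per-sample-clipped ZO, $T_C>e^{cd}$ with probability at least $1-\alpha$.*

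*(ii) Start from $\delta_0\sim\mathcal N(0,K^2C^2I_d)$. Batch-clipped ZO with $\eta=1/4$ has $\mathbb ET_C\le8K^2$. For every $\eta\in(0,1]$, per-sample-clipped ZO has $T_C>cd$ with probability at least $1-\alpha$.*

Thus tuning the step size does not restore a dimension-free rate.

### 4.3 The construction, and why the closure misses it

Write $\delta=(y,x)\in\mathbb R^2\times\mathbb R^m$ with $m=d-2$. Set $a=1/100$, and let $\beta$ and $\varepsilon$ be small constants. A fraction $1-\beta$ of the samples are *pinning samples*, with loss $y_2^2/2$. The remaining $N=\beta n$ are *coupling samples*, with losses $f(y,\xi_i)$, where
$$
f(y,\xi)=\tfrac12(ay_1+y_2+\xi)^2+\tfrac12\big(y_2-(1-a)\xi\big)^2,\qquad \xi_i=\varepsilon\,b_i^\top x .\tag{6}
$$
The features $b_i$ come in opposite pairs. They are chosen so that, for every $x$, the numbers $\xi_i$ are distributed almost like $\mathcal N(0,R^2)$, where
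$$
R=\varepsilon\|x\|/\sqrt m .
$$
The two $y$-directions have curvature of constant order. The $m$ directions of $x$ have curvature of order $1/d$.

The following informal picture guides the proof.

1. The pinning samples hold $y_2$ near zero. The $y$-gradient of a coupling sample is then $a(\xi+ay_1,\;\xi+y_1)$.
2. Suppose $y_1>0$. In each pair, the sample with negative $\xi$ has the shorter gradient and is clipped less. At $y_1\approx R$, this imbalance pushes $y_1$ away from zero. Hence $y_1$ stays above $R$.
3. The average clipped score keeps a second moment of order $C^2$, even where the mean force on $y$ vanishes. Each step therefore adds order $\eta^2C^2d$ to $\|x\|^2$, while the drift removes only $O(\eta CR)$. So $R$ grows to order $\eta dC$, and $y_1$ grows with it.

Thus the displacement in $y$ generates noise, the flat directions accumulate it, and their spread maintains the displacement in $y$.

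The second step depends on a correlation between each sample's clipping factor and the sign of $y_1\xi_i$. At a covariance with no $(y,x)$ block, the closure assigns equal factors to the two members of a pair. It therefore erases this force.

## 5 CONCLUSION

For per-sample-clipped ZO, linear stability and the closed covariance balance are both governed by the Hessian trace. The step size that guarantees convergence in polynomial time is nevertheless of order $1/(d\lambda_1)$ in the worst case, even at effective rank near one. The gap requires both random search directions and clipping before averaging.

Our lower bound is a worst-case statement. Its constants are large and unoptimized, and we have run no experiments to test whether neural networks exhibit the mechanism. It is consistent with the theorems of Anonymous (2026) about the closed model, but shows that this model can miss exponentially long-lived states. We make no claim about times beyond $e^{cd}$. Two questions remain open: whether rank-one sample Hessians can produce the failure, and whether the nonzero balance of Theorem 3.1 is unique.

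## A AUXILIARY INEQUALITIES

**Lemma A.1 (Clip moments).** *For $0<\kappa<\infty$,*
$$
p(\kappa)\ge\tfrac23\min\{1,\kappa\},\qquad \mu_2<p,\qquad \mu_2\le\tfrac\pi2p^2 .
$$

*Proof.* The first bound holds because $p$ is increasing and concave, with $p(0)=0$ and $p(1)>2/3$.

Let $F=\operatorname{clip}_\kappa$. Stein's identity gives $p=\mathbb E[\zeta F(\zeta)]$. Since $F(z)^2\le zF(z)$, strictly for $|z|>\kappa$, the second bound follows.

For the third, put $B=\sqrt{\pi/2}\,p$, so that $\mathbb E[(F(|\zeta|)-B)|\zeta|]=0$. On $(0,\infty)$, the function $F-B$ changes sign once, from negative to positive, at some $z_0$. The function $k(z)=(F(z)+B)/z$ is decreasing. Hence
$$
\mu_2-B^2=\mathbb E\big[(F(|\zeta|)-B)\,|\zeta|\,(k(|\zeta|)-k(z_0))\big]\le0.\qquad\square
$$

The next lemma is a weighted form of Corollary 1 of Guo & Zhang (2022), and the proof follows their Hermite and Schur-product argument.

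**Lemma A.2 (From linear to nonlinear scores).** *Let $z$ be a centered Gaussian vector such that $\operatorname{Var}(n^{-1}\sum_it_iz_i)\le n^{-1}\sum_iD_it_i^2$ for all $t\in\mathbb R^n$. Then, for odd square-integrable functions $F_i$,*
$$
\mathbb E\Big(\frac1n\sum_iF_i(z_i)\Big)^2\le\frac1n\sum_iD_i\frac{\mathbb EF_i(z_i)^2}{\operatorname{Var}z_i},
$$
*where coordinates of zero variance are omitted.*

*Proof.* Let $P$ be the correlation matrix of $z$. The hypothesis says that $P\preceq D':=\operatorname{diag}(nD_i/\operatorname{Var}z_i)$. For $k\ge1$, the Schur product theorem gives
$$
D'-P^{\circ k}=(D'-P)\circ P^{\circ(k-1)}\succeq0 .
$$
Expand $F_i(z_i)$ in orthonormal Hermite polynomials of the standardized $z_i$, and let $c_k\in\mathbb R^n$ collect the coefficients of degree $k$. Oddness gives $c_0=0$. Therefore
$$
\mathbb E\Big(\sum_iF_i(z_i)\Big)^2=\sum_{k\ge1}c_k^\top P^{\circ k}c_k\le\sum_iD'_{ii}\,\mathbb EF_i(z_i)^2 .\qquad\square
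$$

For $t\in\mathbb R^n$, write $H[t]=n^{-1}\sum_it_iH_i$.

**Lemma A.3 (Matrix Cauchy–Schwarz).** *If $q\in(0,\infty)^n$, then*
$$
H[t]\,H[q]^{-1}H[t]\preceq\frac1n\sum_i\frac{t_i^2}{q_i}H_i .
$$

*Proof.* Take the Schur complement in
$$
\frac1n\sum_i\begin{pmatrix}q_i&t_i\\ t_i&t_i^2/q_i\end{pmatrix}\otimes H_i\succeq0.\qquad\square
$$

## B PROOFS OF PROPOSITION 2.1 AND THEOREMS 3.1 AND 4.1

### B.1 Proof of Proposition 2.1

For batch ZO, put $\kappa=C/\|g\|$ and $\hat g=g/\|g\|$. Splitting $u$ along $\hat g$ and integrating by parts gives
$$
\begin{aligned}
\mathbb E[\operatorname{clip}_C(u^\top g)^2\,u^\top Hu]&=\|g\|^2\Big(\mu_2\operatorname{Tr}(H)+2\,\mathbb E[\zeta^2\mathbf 1_{|\zeta|<\kappa}]\,\hat g^\top H\hat g\Big)\\
&\le p\|g\|^2(\operatorname{Tr}(H)+2\lambda_1).
\end{aligned}
$$
Hence $\mathbb EL(\delta^+)\le L(\delta)-\frac\eta2p\|g\|^2$. Apply Lemma A.1 and sum over time.

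Each FO step has the form $\delta^+=(I-\eta B)\delta$ with $0\preceq B\preceq H$, so $\|\delta_t\|$ is nonincreasing. All clipping factors are therefore at least $\alpha_0=\min\{1,C/(\Lambda\|\delta_0\|)\}$, and $B\succeq\alpha_0H$. Since $\eta B\preceq I$,
$$
\|\delta^+\|^2\le\|\delta\|^2-\eta\,\delta^\top B\delta\le\|\delta\|^2-\eta\alpha_0\|g\|^2/\lambda_1 .
$$
Summing proves the claim. $\square$

### B.2 Proof of Theorem 3.1

Since $H_p\succ0$, a nonzero $W$ solves (2) exactly when, for some $T>0$,
$$
W=T\,H_p(W)^{-1}\tag{7}
$$
and $M_2(W)/T=2/\eta$.

*Bounds.* Assume only (7), and write $p_i=p(\kappa_i)$. Lemma A.3 gives
$$
\operatorname{Var}\Big(\frac1n\sum_it_iz_i\Big)=T\operatorname{Tr}\big(H[t]H_p^{-1}H[t]\big)\le\frac1n\sum_i\frac{T\operatorname{Tr}(H_i)}{p_i}t_i^2 .
$$
Lemma A.2 then bounds $M_2$ from above. For a lower bound, the projection of $n^{-1}\sum_i\operatorname{clip}_C(z_i)$ onto linear functions of $z$ is $n^{-1}\sum_ip_iz_i$, whose variance is $T\operatorname{Tr}(H_p)$. Together with Lemma A.1, these give
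$$
\operatorname{Tr}(H_p)\le\frac{M_2}T\le\frac1n\sum_i\gamma(\kappa_i)\operatorname{Tr}(H_i)\le\frac\pi2\operatorname{Tr}(H_p).\tag{8}
$$
This proves (3). Because $W\succ0$, each $\kappa_i$ is finite and $\gamma(\kappa_i)<1$. A nonzero balance therefore requires $2/\eta<\operatorname{Tr}(H)$.

*Existence.* We use the gate map of Anonymous (2026, Proposition B.6),
$$
\Phi_T(q)_i=p\Big(C\big/\sqrt{T\operatorname{Tr}(H_i^2H[q]^{-1})}\Big),\qquad q\in(0,\infty)^n .
$$
If $\|\log q-\log q'\|_\infty\le r$, then $e^{-r}H[q]^{-1}\preceq H[q']^{-1}\preceq e^rH[q]^{-1}$. By concavity, $s\mapsto\log p(e^s)$ is $1$-Lipschitz. Thus $\log\Phi_T(q)$ is $\frac12$-Lipschitz in each of $\log q$ and $\log T$.

The contraction principle gives a fixed point $q(T)\in(0,1)^n$ that is continuous in $T$. The matrix $W_T=T\,H[q(T)]^{-1}$ satisfies (7).

As $T\to\infty$, the bound $H[q]^{-1}\succeq H^{-1}$ forces $q(T)\to0$. For the other limit, let $\underline q=\min_iq_i(T)$ and $k_T=C/\sqrt{T\max_i\operatorname{Tr}(H_i^2H^{-1})}$. Then
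$$
\underline q\ge p\big(\sqrt{\underline q}\,k_T\big)\ge\sqrt{\underline q}\;p(k_T),
$$
so $\underline q\ge p(k_T)^2\to1$ as $T\to0$.

By (8), the continuous function $M_2(W_T)/T$ tends to $\operatorname{Tr}(H)$ at zero and to $0$ at infinity. It takes the value $2/\eta$ whenever $\eta\operatorname{Tr}(H)>2$. $\square$

### B.3 Proof of Theorem 4.1

Fix $\delta$, put $z_i=u^\top g_i$, and define
$$
s=\frac1n\sum_i\operatorname{clip}_C(z_i),\qquad \tilde s=\frac1n\sum_iz_i\mathbf 1_{|z_i|<C},\qquad D(\delta)=\frac1n\sum_ip\Big(\frac C{\|g_i\|}\Big)\delta^\top H_i\delta .
$$
Then
$$
\mathbb E\|\delta^+\|^2=\|\delta\|^2-2\eta D(\delta)+\eta^2\,\mathbb E[s^2\|u\|^2].\tag{9}
$$

(i) Lemma A.3 with $q_i=1$ gives
$$
\operatorname{Var}\Big(\frac1n\sum_it_iz_i\Big)=\|H[t]\delta\|^2\le\frac{\lambda_1}n\sum_it_i^2\,\delta^\top H_i\delta .
$$
By Lemmas A.1 and A.2, both $\mathbb Es^2$ and $\mathbb E\tilde s^2$ are at most $\lambda_1D(\delta)$. Since $u^\top\nabla_us=\tilde s$ almost everywhere, Gaussian integration by parts yields
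$$
\mathbb E[s^2\|u\|^2]=d\,\mathbb Es^2+2\,\mathbb E[s\tilde s]\le(d+2)\lambda_1D(\delta).
$$
So $\|\delta_t\|^2$ is a supermartingale with expected decrement at least $\eta(2-\eta(d+2)\lambda_1)D(\delta_t)$. In particular, $\sum_tD(\delta_t)<\infty$ almost surely. Lemma A.1 gives
$$
D(\delta)\ge\tfrac23\lambda_d\min\{\|\delta\|^2,\;C\|\delta\|/\Lambda\}.
$$
Convergence follows, and optional stopping gives the time bound.

(ii) Use $\delta^\top H_i\delta\ge\|g_i\|^2/\Lambda$ and $\min\{r^2,Cr\}\ge C(r-C/4)$ to obtain
$$
D(\delta)\ge\frac{2C}{3\Lambda}\Big(\|g\|-\frac C4\Big).
$$
Insert this and $\mathbb E[s^2\|u\|^2]\le C^2d$ into (9), and sum over time. $\square$

## C PROOFS OF THEOREM 4.2 AND COROLLARY 4.3

We show that the trajectory stays in a cone while a measure of its size grows. Choose $\beta\le\alpha/10$ with $1/\beta$ an integer. The remaining constants depend only on $\beta$ and $\varphi$, and $K$ is chosen last. In particular, $m=d-2$ may be assumed large. For a random variable, $\|\cdot\|_2$ denotes its $L^2$ norm.

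### C.1 The planar problem

The $y$-gradient of (6) is
$$
v(y,\xi)=Ay+a\xi\begin{pmatrix}1\\1\end{pmatrix},\qquad A=\begin{pmatrix}a^2&a\\a&2\end{pmatrix}\succeq\frac{a^2}3I .
$$
Direct substitution gives
$$
\partial_\xi f=\frac{2-a}{a}v_1-(1-a)v_2,\qquad\text{so}\qquad|\partial_\xi f|\le200\|v\|.\tag{10}
$$
For a standard Gaussian vector $u_y=(u_1,u_2)$, define the idealized average score
$$
S(u_y)=\mathbb E_\zeta\operatorname{sign}\big(u_y^\top v(y,R\zeta)\big).
$$

**Lemma C.1 (Persistent variance and outward force).** *There are absolute constants $w\in(0,a/8]$ and $h_0\in(0,1]$ such that the following hold whenever*
$$
y_1>0,\qquad |y_2|\le2wy_1,\qquad 0\le R\le y_1.\tag{11}
$$

*(i) $\|v(y,\xi)\|\ge ay_1/4$ for every $\xi$.*

*(ii) $\|S-\mathbb E[S\mid u_2]\|_2\ge h_0$.*

*(iii) If also $R\ge(1-w)y_1$, then $\mathbb E[Su_1]\le-1/50$.*

*Proof.* By homogeneity take $y_1=1$. For any $w\le a/8$,
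$$
v_2-v_1=a-a^2+(2-a)y_2\ge0.49a,
$$
which proves (i). Since $v$ never vanishes, dominated convergence shows that $S$ is continuous in $L^2$ as a function of $(y_2,R)$.

By symmetry of $\zeta$, the sign of $S(u_y)$ is that of $u_y^\top Ay$. Moreover, $(Ay)_1=a(a+y_2)>0$. For each $u_2$, the function $S$ is therefore positive on one half-line of $u_1$ and negative on another. The norm in (ii) is thus positive, and compactness of the parameter set gives $h_0$.

For (iii), first take $y_2=0$ and $R=1$. Then
$$
\mathbb E[Su_1]=\sqrt{2/\pi}\;\mathbb EF_a(\zeta),\qquad F_r(z)=\frac{z+r}{\sqrt{(z+r)^2+(z+1)^2}} .
$$
For $z\ge0$ we have $F_0(z)+F_0(-z)\le0$. For $z\in[1,2]$, this sum is at most $2/\sqrt{13}-2/\sqrt5<-1/3$. Since $\Pr(1\le\zeta\le2)>0.135$, we get $\mathbb EF_0(\zeta)\le-0.045$.

For $0\le r\le a$, we have $|\partial_rF_r|\le\sqrt2/(1-r)\le1.5$. Hence $\mathbb EF_a(\zeta)\le-0.03$ and $\mathbb E[Su_1]<-0.023$. Continuity gives (iii) once $w$ is small enough. $\square$

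Let $\varrho(r)=\sup_{r'\ge r}\|\varphi(r'\zeta)-\operatorname{sign}\zeta\|_2$, which tends to zero as $r\to\infty$. Fix $\varepsilon\in(0,\beta/400]$ and $K_0\ge1$ such that
$$
\begin{gathered}
\varrho(aK_0/4)+23\sqrt\varepsilon+2\varepsilon\le\min\{h_0/2,\;1/200\},\\
\mathbb E[\zeta\varphi(r\zeta)]\ge3/4\quad\text{for all }r\ge wK_0/2 .
\end{gathered}\tag{12}
$$
The second condition can be met because its left side tends to $\sqrt{2/\pi}>3/4$.

### C.2 The features

**Lemma C.2.** *For large $m$, there are $N=O_\varepsilon(m)$ vectors $b_i\in\mathbb R^m$, in opposite pairs, such that*
$$
\|b_i\|\le2,\qquad \frac{I}{4m}\preceq\frac1N\sum_ib_ib_i^\top\preceq\frac{4I}m,
$$
*and, for every unit vector $e$ and every open half-line $J$,*
$$
\Big|\frac1N\#\{i:\sqrt m\,b_i^\top e\in J\}-\Pr(\zeta\in J)\Big|\le\varepsilon.\tag{13}
$$

*Proof.* Take the vectors $\pm G_j/\sqrt m$, where $G_1,\dots,G_{N'}$ are independent standard Gaussian vectors. We use three standard facts.

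- The expected largest deviation of their empirical measure over half-spaces is $O(\sqrt{(m+1)/N'})$, because half-spaces have VC dimension $m+1$ (Vershynin, 2018, Section 8.3).
- The matrix with rows $G_j$ has all singular values within $2\sqrt m$ of $\sqrt{N'}$, with probability at least $1-2e^{-m/2}$ (Davidson & Szarek, 2001).
- Gaussian concentration gives $\Pr(\|G_j\|>2\sqrt m)\le e^{-m/2}$.

Let $N'$ be a sufficiently large constant multiple of $m$. By Markov's inequality and a union bound, all the required properties hold together with positive probability. $\square$

Use these features in (6), and add $(1/\beta-1)N$ pinning samples. The cross terms cancel within pairs, so $H$ is block diagonal:
$$
H_y=(1-\beta)e_2e_2^\top+\beta A,\qquad H_x=\frac{\beta\varepsilon^2(1+(1-a)^2)}N\sum_ib_ib_i^\top .
$$
Consequently,
$$
1+\beta\le\lambda_1\le\operatorname{Tr}(H)\le1+\beta+\beta(a^2+8\varepsilon^2)\le1+\alpha,
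$$
and $\lambda_d\ge c/d$ for a small constant $c$. Each $H_i$ has rank at most two and trace at most three. We also record
$$
\|\nabla L(\delta)\|\ge\frac{\beta a^2}3\,|e_1^\top\delta|.\tag{14}
$$

### C.3 One-step drift

From now on, rescale by writing $\delta=\eta C\,(y,x)$. Define $R$, $\xi_i$ and $g_i=H_i(y,x)$ in these coordinates, and split $u=(u_y,u_x)$. The update (4) becomes
$$
(y,x)^+=(y,x)-(s+\nu\omega)u,\qquad s=\frac1n\sum_i\varphi(\eta\,u^\top g_i)\in[-1,1].
$$
We write $\Delta$ for a one-step increment. Expectations in this subsection are conditional on the current state.

**Lemma C.3 (Reduction to the plane).** *If (11) holds and $\eta y_1\ge K_0$, then*
$$
s=(1-\beta)\varphi(\eta u_2y_2)+\beta(S+E),\qquad \|E\|_2\le\min\{h_0/2,\;1/200\}.
$$

*Proof.* A coupling sample has $g_i=(v_i,\;\varepsilon\,\partial_\xi f\,b_i)$, where $v_i=v(y,\xi_i)$. We make three replacements.

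First, Lemma C.1(i) gives $\eta\|g_i\|\ge aK_0/4$. Replacing $\varphi(\eta u^\top g_i)$ by $\operatorname{sign}(u^\top g_i)$ costs at most $\varrho(aK_0/4)$ in $L^2$.

Second, by (10), the angle between $g_i$ and $(v_i,0)$ is at most $400\varepsilon$. The signs of $u^\top g_i$ and $u_y^\top v_i$ differ with probability equal to that angle divided by $\pi$. Replacing one sign by the other costs at most $23\sqrt\varepsilon$.

Third, for fixed $u_y$, the map $z\mapsto\operatorname{sign}(u_y^\top v(y,Rz))$ is constant or a difference of indicators of two open half-lines. By (13), the sample average differs from $S(u_y)$ by at most $2\varepsilon$. If $x=0$, they are equal.

Adding the errors and using (12) proves the claim. $\square$

Define
$$
V_0=y_1-R,\qquad V_\pm=y_1-(1-4\beta w)R\mp4\beta y_2,\qquad \mathcal K=\{V_0,V_+,V_-\ge0\},
$$
and
$$
h=\frac{\beta^2h_0^2}4,\qquad \theta=\frac{\varepsilon^2h}4,\qquad U=\sqrt{R^2+\theta|y_1|},\qquad r_*=\frac{hm}{640}.
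$$
The term $\theta|y_1|$ lets the argument start from $x=0$.

**Lemma C.4 (Confinement and growth).** *At every state in $\mathcal K$ with $\eta y_1\ge K_0$:*

*(i) For $j\in\{0,+,-\}$, if $V_j\le\beta wy_1$, then $\mathbb E\Delta V_j\ge\beta/100$.*

*(ii) If $U\le2r_*$, then $\mathbb E\Delta(U^2)\ge\theta$.*

*Proof.* The pinning score is independent of $u_1$. Also, $|\Delta R|\le\varepsilon(1+|\omega|)\|u_x\|/\sqrt m$. Hence
$$
|\mathbb E\Delta y_1|\le\beta,\qquad \mathbb E|\Delta R|\le2\varepsilon\le\beta/200.\tag{15}
$$
By (12),
$$
|y_2|\ge wy_1/2\quad\Longrightarrow\quad\operatorname{sign}(y_2)\,\mathbb E[su_2]\ge\tfrac34(1-\beta)-\beta\ge\tfrac12.\tag{16}
$$

(i) Suppose $V_0\le\beta wy_1$. Then $R\ge(1-w)y_1$. Since $V_\pm\ge0$,
$$
4\beta|y_2|\le V_0+4\beta wR\le5\beta wy_1 .
$$
So Lemmas C.1(iii) and C.3 apply, and
$$
\mathbb E\Delta y_1=-\mathbb E[su_1]\ge\beta\big(\tfrac1{50}-\tfrac1{200}\big).
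$$
With (15), this gives $\mathbb E\Delta V_0\ge\beta/100$.

Suppose instead that $V_\pm\le\beta wy_1$. Since $R\le y_1$,
$$
\pm4\beta y_2=y_1-(1-4\beta w)R-V_\pm\ge3\beta wy_1 .
$$
Now (15) and (16) give $\mathbb E\Delta V_\pm\ge-\beta-\beta/200+2\beta\ge\beta/100$.

(ii) We first show that $\mathbb Es^2\ge h$. If $|y_2|\ge wy_1/2$, then (16) gives $\|s\|_2\ge1/2$. Otherwise (11) holds, and Lemmas C.1(ii) and C.3 give
$$
\|s\|_2\ge\|s-\mathbb E[s\mid u_2]\|_2\ge\beta(h_0-\|E\|_2)\ge\beta h_0/2 .
$$
Since $|s|\le1$ and $\omega$ is independent and centered, for large $m$ we obtain
$$
\mathbb E\big[(s+\nu\omega)^2\|u_x\|^2/m\big]\ge h-\sqrt{2/m}\ge3h/4 .
$$

Next we bound the mean force on $x$. By rotational symmetry, $\mathbb E[\varphi(\eta u^\top g_i)u]$ is parallel to $g_i$ and has norm at most one. It vanishes if $g_i=0$.

Pinning samples have no $x$-component. For a coupling sample, (10) gives
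$$
|g_i^\top(0,x)|=|\xi_i\,\partial_\xi f|\le200|\xi_i|\,\|g_i\| .
$$
Lemma C.2 gives $N^{-1}\sum_i|\xi_i|\le2R$. Therefore $|\mathbb E[s\,x^\top u_x]|\le400\beta R\le40R$.

Finally,
$$
\Delta(R^2)=-\frac{2\varepsilon^2}m(s+\nu\omega)\,x^\top u_x+\frac{\varepsilon^2}m(s+\nu\omega)^2\|u_x\|^2.\tag{17}
$$
Because $R\le2r_*=hm/320$, its expectation is at least $\varepsilon^2(3h/4-80R/m)\ge2\theta$. Since $y_1>0$, (15) gives $\mathbb E\Delta|y_1|\ge-\beta$. This proves (ii). $\square$

### C.4 Confinement for exponentially many steps

Let $\hat x=x/\|x\|$, or any unit vector if $x=0$, and put
$$
\Xi=(1+|\omega|)\Big(1+|u_1|+|u_2|+2|\hat x^\top u_x|+\frac{\|u_x\|}{\sqrt m}\Big).
$$
Both factors are sub-Gaussian with absolute constants. Hence there are absolute constants $\chi_0\in(0,1]$ and $M\ge1$ with $\mathbb E[\Xi^4e^{\chi_0\Xi}]\le M$. Set
$$
\chi=\min\Big\{\chi_0,\;\frac\beta{50M},\;\frac\theta{16M}\Big\}.
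$$

**Lemma C.5 (Exponential drift).** *At every state in $\mathcal K$ with $\eta y_1\ge K_0$ and $U\ge8M/\theta$, the quantities $\mathbb Ee^{-\chi\Delta V_j}$ and $\mathbb Ee^{-\chi\Delta U}$ are at most $M$. Moreover,*
$$
\begin{aligned}
V_j\le\beta wy_1\quad&\Longrightarrow\quad\mathbb Ee^{-\chi\Delta V_j}\le1,\\
U\le2r_*\quad&\Longrightarrow\quad\mathbb Ee^{-\chi\Delta U}\le1-\frac{\chi\theta}{8U}.
\end{aligned}
$$

*Proof.* We have $|\Delta V_j|\le\Xi$ and
$$
|\Delta U|=\frac{|\Delta(U^2)|}{U+U^+}\le|\Delta R|+\frac{\theta|\Delta y_1|}U\le\Xi .
$$
This gives the bounds by $M$.

We use the inequality $e^{-z}\le1-z+\frac12z^2e^{|z|}$. If $V_j\le\beta wy_1$, Lemma C.4(i) gives
$$
\mathbb Ee^{-\chi\Delta V_j}\le1-\chi\beta/100+\chi^2M/2\le1 .
$$

Now suppose $U\le2r_*$, so that $1\le U\le m$. Equation (17) gives the sharper increment bound
$$
|\Delta U|\le|\Delta(U^2)|/U\le(m^{-1/2}+U^{-1})\,\Xi^2 .
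$$
Thus
$$
\mathbb E[(\Delta U)^2e^{\chi|\Delta U|}]\le2M(m^{-1}+U^{-2})\le4M/U .
$$
By Lemma C.4(ii),
$$
\mathbb E\Delta U=\frac{\mathbb E\Delta(U^2)-\mathbb E(\Delta U)^2}{2U}\ge\frac{\theta-4M/U}{2U}\ge\frac\theta{4U}.
$$
Consequently,
$$
\mathbb Ee^{-\chi\Delta U}\le1-\frac{\chi\theta}{4U}+\frac{2\chi^2M}U\le1-\frac{\chi\theta}{8U}.\qquad\square
$$

Let $K_1\ge\max\{2K_0,\;8M/\theta,\;12/(\beta a^2)\}$ be a large constant, and define
$$
r_0=K_1/\eta,\qquad r_t=\min\Big\{\sqrt{r_0^2+\theta t/8},\;r_*\Big\}.
$$
For $K$ large, $\eta\in[K/d,1]$ ensures $K_1\le r_0\le r_*$. The curve satisfies
$$
0\le r_{t+1}-r_t\le\theta/(16r_t)\le1.\tag{18}
$$
Let $\tau$ be the first time that the state leaves $\mathcal K$ or $U_t<r_t$.

For $t<\tau$, we have $4\le U^2\le y_1^2+y_1$ with $y_1\ge0$. It follows that
$$
y_1\ge U/2\ge r_t/2\ge K_0/\eta.\tag{19}
$$
So Lemma C.5 applies at every time before $\tau$.

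**Lemma C.6 (Exit time).** *The constants $K_1,c,K$ can be chosen so that $\Pr(\tau\le e^{cd})\le\beta$ from every initial state with*
$$
y_1\ge\max\{8\beta|y_2|,\;4R\},\qquad U\ge2r_0.\tag{20}
$$

*Proof.* Put $\chi'=\chi\beta w/2$ and
$$
\Psi_t=\sum_{j\in\{0,+,-\}}e^{-\chi V_{j,t}}+e^{-\chi(U_t-r_t)} .
$$
Fix $t<\tau$ and consider the terms separately.

If $V_j\le\beta wy_1$, its term does not increase in conditional expectation. Otherwise, (19) shows that its expected next value is at most $Me^{-\chi'r_t}$.

If $U_t\le2r_t$, Lemma C.5 and (18) show that the last term is multiplied in expectation by at most
$$
e^{\chi\theta/(16r_t)}\Big(1-\frac{\chi\theta}{16r_t}\Big)\le1 .
$$
If $U_t>2r_t$, its expected next value is at most $3Me^{-\chi r_t}$.

Hence, conditional on the past and on $t<\tau$,
$$
\mathbb E\Psi_{t+1}\le\Psi_t+6Me^{-\chi'r_t}.
$$

At a state satisfying (20), each $V_j\ge y_1/4\ge r_0/4$. Thus $\Psi_0\le4e^{-\chi K_1/4}$. Also, $\Psi_\tau\ge1$ when $\tau$ is finite. For every integer $T\ge1$, therefore,
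$$
\begin{aligned}
\Pr(\tau\le T)\le\mathbb E\Psi_{\tau\wedge T}\le{}&4e^{-\chi K_1/4}+6Me^{-\chi'K_1/2}\sum_{t\ge0}e^{-\frac{\chi'}2\sqrt{\theta t/8}}\\
&+6MT\,e^{-\chi'hm/640}.
\end{aligned}
$$
The series converges and does not depend on $K_1$, $d$ or $\eta$. Choose $K_1$ so that the first two terms sum to at most $\beta/2$.

Take $c\le\chi'h/2560$ and $T=\lfloor e^{cd}\rfloor$. Since $m\ge d/2$, the last term is at most $\beta/2$ for large $d$. $\square$

### C.5 Completion of the proofs

*Proof of Theorem 4.2.* The properties of the Hessians were checked in Section C.2.

For $t<\tau$, equations (14) and (19) give
$$
\|\nabla L(\delta_t)\|\ge\frac{\beta a^2}6\eta C\,r_t\ge\frac{\beta a^2}{12}\eta C\Big(\frac{K_1}\eta+\min\Big\{\sqrt{\frac{\theta t}8},\;\frac{hm}{640}\Big\}\Big).
$$
This implies the inequality in (5), after decreasing $c$ if necessary.

It remains to check the initial conditions. Since $\varphi$ is odd, the law of the dynamics is symmetric under $\delta\mapsto-\delta$. It therefore suffices to verify (20) with $|y_1|$ in place of $y_1$.

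In case (b), $R=y_2=0$ and $y_1\ge K/\eta^2$. Then $U\ge\sqrt{\theta K}/\eta\ge2r_0$, provided $K\ge4K_1^2/\theta$.

In case (a), the rescaled coordinates have standard deviation $\sigma'=\sigma/(\eta C)\ge K/\eta$. For large $m$,
$$
\begin{aligned}
\Pr(|y_1|<8\beta|y_2|)&=\tfrac2\pi\arctan(8\beta)\le6\beta,\\
\Pr\big(R\notin[\varepsilon\sigma'/2,\;2\varepsilon\sigma']\big)&\le\beta,\\
\Pr(|y_1|<8\varepsilon\sigma')&\le8\varepsilon\le\beta .
\end{aligned}
$$
Outside these events, (20) holds up to sign when $K\ge4K_1/\varepsilon$. By Lemma C.6, the total failure probability is at most $9\beta\le\alpha$. $\square$

*Proof of Corollary 4.3.* The problem has $\operatorname{Tr}(H)+2\lambda_1\le4$, so Proposition 2.1 applies for $\eta\le1/4$. Each step before $T_C$ contributes at least $C^2$ to the sums there. This gives the upper bounds, using $\mathbb EL(\delta_0)=K^2C^2\operatorname{Tr}(H)/2\le\frac23K^2C^2$ in (ii).

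Theorem 4.2 gives the lower bounds when $\eta\ge K/d$.

It remains to treat (ii) with $\eta<K/d$. We may take $c\le\beta^2/2$ and $K\ge6/(\beta a)^2$. With probability at least $1-\beta$, the initial point has $|e_1^\top\delta_0|\ge\beta KC$.

Over $\lfloor cd\rfloor$ steps, the expected total movement of this coordinate is at most $\eta Ccd\le cKC$. By Markov's inequality, the movement exceeds $\beta KC/2$ with probability at most $\beta$.

Outside these two failure events, (14) gives $\|\nabla L(\delta_t)\|\ge\beta^2a^2KC/6\ge C$ for all $t\le cd$. $\square$
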